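# On the Local Convergence of Relaxation Labeling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Hummel and Zucker's theory of relaxation labeling states that a trajectory of their continuous-time process which comes close enough to a strictly consistent labeling reaches it in finite time. We prove this theorem, for every continuous support function, by a single exchange between two components of the updating direction. The proof uses no projection operator, no separate treatment of the boundary, and no estimate on the size of the supports. It needs to know only which label is best supported at each object. Consequently, once a trajectory is in the neighborhood, the bound on its arrival time does not depend on the compatibilities. The argument also covers the other normalizations proposed for the process. For linear supports, it gives a sufficient condition for convergence when some objects start with entirely wrong labels.

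**Index Terms**—Exchange argument, finite-time convergence, relaxation labeling, strict consistency.

## MOTIVATION

A relaxation labeling process shifts weight among the labels of each object according to the support they receive from their context. Hummel and Zucker [3, Theorem 9.1] showed that their process is captured, in finite time, by any strictly consistent labeling that it approaches closely enough.

There is an obvious reason to expect this. Near such a labeling, the correct label at each object has more support than its rivals, so its weight ought to grow fastest. The difficulty is that the updating direction is defined implicitly, by a constrained maximization, and can jump when a weight reaches zero. The usual response is to identify the direction with a normalized projection, and then to estimate the angle it makes with the line to the target.

Our purpose is to show that the obvious reason can be made into the whole proof. If a wrong label were gaining weight faster than the correct one, then passing a little of its gain to the correct label would produce a better updating direction. Hence a fixed fraction of all motion goes toward increasing the correct weights. The motion has unit speed and the weights are bounded, so it must end.

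Section I gives the definitions, and Section II describes earlier work. The complete proof is in Section III and depends on no cited result.

## I. Labelings and the Relaxation Process

We follow the notation of [3]. There are $n$ objects, each with $m$ labels. The *weighted labelings* form the set

$$\mathbb{K}=\Big\{\bar p\in\mathbb{R}^{nm}:\ p_i(\lambda)\ge 0\ \text{ for all } i,\lambda;\quad \sum_{\lambda}p_i(\lambda)=1\ \text{ for all } i\Big\}.$$

We write $\bar p_i$ for the $m$ components belonging to object $i$, and $\|\cdot\|$ for the Euclidean norm. The directions $\bar d$ such that $\bar p+\varepsilon\bar d\in\mathbb{K}$ for small $\varepsilon>0$ form the *tangent set*

$$T_{\bar p}=\Big\{\bar d:\ \sum_{\lambda}d_i(\lambda)=0\ \text{ for all } i;\quad d_i(\lambda)\ge 0\ \text{ whenever } p_i(\lambda)=0\Big\}.$$

A *support function* is a continuous map $\bar q:\mathbb{K}\to\mathbb{R}^{nm}$, with components $q_i(\lambda;\bar p)$. The principal example is the linear support

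$$q_i(\lambda;\bar p)=\sum_{j,\lambda'}r_{ij}(\lambda,\lambda')\,p_j(\lambda'),$$

where the compatibilities $r_{ij}(\lambda,\lambda')$ are arbitrary real numbers. No symmetry is assumed.

*Definition 1.1:* The *updating direction* $\bar u(\bar p)$ is a vector maximizing $\bar q(\bar p)\cdot\bar u$ subject to $\bar u\in T_{\bar p}$ and $\|\bar u\|\le 1$. It is taken to be zero when the maximum is zero. A *trajectory* is a locally absolutely continuous curve $\bar p(t)$ in $\mathbb{K}$ satisfying

$$\frac{d}{dt}\bar p(t)=\bar u(\bar p(t))$$

for almost all $t$. □

This is the dynamical system of [3, Section IX]. The words "almost all" allow for corners in the curve. As in [3], the theorem is a statement about any given trajectory, and existence and uniqueness of trajectories play no part.

Fix a label $\lambda_i$ for each object $i$, and let $\bar e$ be the unambiguous labeling with $e_i(\lambda_i)=1$. We call $\lambda_i$ the *correct* label at $i$, and the others *wrong*. The total weight on wrong labels is

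$$W(\bar p)=\sum_i\big(1-p_i(\lambda_i)\big),$$

which is nonnegative and vanishes only at $\bar e$.

*Definition 1.2:* The labeling $\bar e$ is *strictly consistent* if the inequalities

$$q_i(\lambda_i;\bar p)>q_i(\lambda;\bar p)\qquad\text{for all } i \text{ and all }\lambda\ne\lambda_i \tag{1}$$

hold at $\bar p=\bar e$. □

In [3] the condition is written as $\bar q_i(\bar e)\cdot\bar e_i>\bar q_i(\bar e)\cdot\bar v_i$ for competing weights $\bar v_i\ne\bar e_i$. The two forms are equivalent, since the right side is an average of the supports at object $i$.

## II. Earlier Approaches to Local Convergence

Hummel and Zucker show that $\|\bar p(t)-\bar e\|$ decreases at a definite rate. They obtain the rate by rescaling and compactness. On the boundary they rely on a projection algorithm whose correctness is proved in a companion paper [8].

The theory of projected dynamical systems [9] offers a shorter version of this argument, in which a general inequality for convex projections replaces the algorithm. The same method is standard in game theory [4], [6], where consistent labelings appear as Nash equilibria [7]. Sandholm [11] proves stability of strict equilibria for a broad class of dynamics with a linear Lyapunov function, which in our notation is $\bar q(\bar e)\cdot(\bar e-\bar p)$. We return to these methods in Section V.

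Other work concerns different updating rules. Pelillo [10] treats the classical multiplicative formula. Mertikopoulos and Sandholm [5] obtain finite-time convergence to strict equilibria for certain learning dynamics. Two papers are especially close to ours. For the assignment flow, Zern, Zeilmann, and Schnörr [12] use invariant neighborhoods of the shape used below, contained in the region where (1) holds. For discrete projected gradient steps, Zhang, Ren, and Li [13] show that each correct weight grows by an amount proportional to the support gap until it reaches one. Their proof uses the sorting formula for projection onto a simplex.

Thus the idea of following the correct weights is not new. Nor is the fact that the best supported label has the largest velocity. It can be read from the explicit projection formulas in [3] and [4], and is akin to Friedman's order compatibility [2]. Exchange arguments are also familiar from the derivation of such formulas (see [1]). Our contribution is to apply the exchange directly to Definition 1.1, and to observe that it supplies the rate of convergence by itself.

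## III. The Local Convergence Theorem

The following is Theorem 9.1 of [3], with an explicit arrival time added.

*Theorem 3.1:* Let $\bar q$ be continuous and let $\bar e$ be strictly consistent. Then $\bar e$ has a neighborhood $U$ in $\mathbb{K}$ such that every trajectory with $\bar p(t_0)\in U$ remains in $U$ and satisfies

$$\bar p(t)=\bar e\qquad\text{for all } t\ge t_0+2m\,W(\bar p(t_0)).$$

*Proof:* By continuity, we may choose $\theta<1$ so that (1) holds throughout

$$U=\{\bar p\in\mathbb{K}:\ p_i(\lambda_i)>\theta\ \text{ for all } i\}.$$

Let $\bar p\in U$ and $\bar u=\bar u(\bar p)$. Consider any wrong label $\lambda$ at an object $i$ for which $p_i(\lambda)>0$ or $u_i(\lambda)>0$. Subtract a small $\varepsilon>0$ from $u_i(\lambda)$ and add it to $u_i(\lambda_i)$. The new vector is still in $T_{\bar p}$, and by (1) it has a larger product with $\bar q(\bar p)$. It must therefore lie outside the unit ball:

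$$\|\bar u\|^2+2\varepsilon\big(u_i(\lambda_i)-u_i(\lambda)\big)+2\varepsilon^2>1.$$

Letting $\varepsilon\to0$ gives first $\|\bar u\|=1$, and then $u_i(\lambda)\le u_i(\lambda_i)$.

Thus, at every object, no positive component of $\bar u_i$ exceeds $u_i(\lambda_i)$. Since the components sum to zero,

$$\|\bar u_i\|\le\sum_\lambda|u_i(\lambda)|=2\sum_{\lambda:\,u_i(\lambda)>0}u_i(\lambda)\le 2m\,u_i(\lambda_i). \tag{2}$$

(If no component is positive, then $\bar u_i=0$.) When $\bar p\ne\bar e$, some wrong label has positive weight, so $\|\bar u\|=1$. Summing (2) then gives

$$\sum_i u_i(\lambda_i)\ge\frac1{2m}. \tag{3}$$

By (2), no correct weight decreases while the trajectory is in $U$. Hence none can fall to $\theta$, the trajectory stays in $U$, and $W(\bar p(t))$ is nonincreasing. By (3), $dW/dt\le-1/(2m)$ almost everywhere while $W>0$. So $W$ reaches zero within time $2m\,W(\bar p(t_0))$, and stays there. □

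## IV. Generalizations to Other Speeds and Larger Neighborhoods

Higher order compatibilities give continuous supports, so Theorem 3.1 already includes them. Hummel and Zucker also remark, without proof, that the normalization of the updating direction may be changed or omitted. These variants only rescale the subvectors $\bar u_i$.

*Corollary 4.1:* Let $\bar q$ be continuous and let $\bar e$ be strictly consistent. Then trajectories which come sufficiently near $\bar e$ reach it in finite time and remain there, when the velocity $\bar u$ is replaced by any of the following (zero vectors are left unnormalized):

1) the vector with subvectors $\bar u_i/\|\bar u_i\|$;
2) $\bar u/N(\bar u)$, for any fixed norm $N$;
3) the point $\bar w$ of $T_{\bar p}$ nearest to $\bar q(\bar p)$.

*Proof:* Suppose the velocity at object $i$ is $\sigma_i(\bar p)\,\bar u_i$, where $\sigma_i\ge0$ on $U$, and $\sigma_i\ge\sigma$ on $U\setminus\{\bar e\}$ for a constant $\sigma>0$. By (2) and (3), the last paragraph of the preceding proof applies with the rate $\sigma/(2m)$.

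In case 1) we may take $\sigma=1$. In case 2) we may take $1/\sigma=\max\{N(\bar d):\|\bar d\|=1\}$.

For case 3), put $\mu=\bar q\cdot\bar u\ge0$. Every $\bar d\in T_{\bar p}$ satisfies $\bar q\cdot\bar d\le\mu\|\bar d\|$, so

$$\|\bar q-\bar d\|^2\ge\|\bar q\|^2-2\mu\|\bar d\|+\|\bar d\|^2\ge\|\bar q\|^2-\mu^2\ge\|\bar q-\mu\bar u\|^2.$$

The nearest point of a convex set is unique, so $\bar w=\mu\bar u$. Now increase $\theta<1$, if necessary, so that the two sides of (1) differ by at least some $\delta>0$ throughout $U$. For $\bar p\in U\setminus\{\bar e\}$, choose a wrong label with $p_i(\lambda)>0$. The unit vector with $1/\sqrt2$ in position $(i,\lambda_i)$ and $-1/\sqrt2$ in position $(i,\lambda)$ is tangent. Hence $\mu\ge\delta/\sqrt2$, and we take $\sigma=\delta/\sqrt2$. □

At the end of [3, Section IX], the authors ask for an extension in which a few "noncritical" objects may be labeled incorrectly at the start. For linear supports, we obtain one by enlarging $U$. For each object $i$ and each $\lambda\ne\lambda_i$, set

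$$D_{ij}(\lambda,\lambda')=r_{ij}(\lambda_i,\lambda')-r_{ij}(\lambda,\lambda'),$$

$$g_i(\lambda)=\sum_jD_{ij}(\lambda,\lambda_j),\qquad b_{ij}(\lambda)=D_{ij}(\lambda,\lambda_j)-\min_{\lambda'}D_{ij}(\lambda,\lambda').$$

Here $g_i(\lambda)$ is the lead of $\lambda_i$ over $\lambda$ at $\bar e$. The number $b_{ij}(\lambda)\ge0$ is the most that an error at object $j$ can take from that lead.

*Corollary 4.2:* For linear supports and strictly consistent $\bar e$, Theorem 3.1 holds with the neighborhood

$$U^*=\Big\{\bar p\in\mathbb{K}:\ \sum_j b_{ij}(\lambda)\big(1-p_j(\lambda_j)\big)<g_i(\lambda)\ \text{ for all } i \text{ and }\lambda\ne\lambda_i\Big\}.$$

In particular, let $J$ be a set of objects with $\sum_{j\in J}b_{ij}(\lambda)<g_i(\lambda)$ for all $i$ and $\lambda\ne\lambda_i$. Then every trajectory which starts sufficiently near $\bar e$ at the objects outside $J$ reaches $\bar e$ in finite time, whatever its initial weights on $J$.

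*Proof:* For $\bar p\in U^*$ and $\lambda\ne\lambda_i$,

$$q_i(\lambda_i;\bar p)-q_i(\lambda;\bar p)=\sum_{j,\lambda'}D_{ij}(\lambda,\lambda')\,p_j(\lambda')\ge g_i(\lambda)-\sum_jb_{ij}(\lambda)\big(1-p_j(\lambda_j)\big)>0.$$

So (1) and (2) hold on $U^*$, and (3) holds on $U^*\setminus\{\bar e\}$. Since $U^*$ is open in $\mathbb{K}$, a trajectory leaving it would have a first time $\tau$ with $\bar p(\tau)\notin U^*$. By (2), the correct weights at time $\tau$ are at least their initial values. Since $b_{ij}(\lambda)\ge0$, this puts $\bar p(\tau)$ in $U^*$, a contradiction. The arrival time follows from (3) as before.

Finally, the condition on $J$ makes the inequalities defining $U^*$ hold as soon as $1-p_j(\lambda_j)$ is small enough for all $j\notin J$. □

For example, take a graph without isolated nodes. Let $r_{ij}(\lambda,\lambda')=1$ when $i$ and $j$ are neighbors and $\lambda=\lambda'$, and let it be zero otherwise. Let $\bar e$ give every object the same label. Then $g_i(\lambda)$ is the number of neighbors of $i$, while $b_{ij}(\lambda)$ is 2 for neighbors and 0 otherwise. Arbitrary errors on $J$ are therefore corrected, provided each object has fewer than half of its neighbors in $J$.

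## V. Comparisons with the Standard Proofs

Even after it is shortened by the methods of [9], the proof by Euclidean distance has the following steps.

1) Establish a bound $\bar q(\bar e)\cdot(\bar e-\bar p)\ge c\,\|\bar e-\bar p\|$ with $c>0$.
2) Control $\|\bar q(\bar p)-\bar q(\bar e)\|$ in terms of $c$, so that a similar bound holds for $\bar q(\bar p)$.
3) Identify $\bar u$ with $\bar w/\|\bar w\|$, where $\bar w$ is the projection of $\bar q$ onto $T_{\bar p}$.
4) Prove the projection inequality $\bar w\cdot(\bar e-\bar p)\ge\bar q\cdot(\bar e-\bar p)$.
5) Bound $\|\bar w\|$ from above, and combine these estimates in the derivative of $\|\bar p(t)-\bar e\|$.

An adaptation of the linear function of [11] can avoid the projection. It still needs the bound 1), a perturbation estimate as in 2), and a lower bound on $\bar q\cdot\bar u$. The method of [13] needs a formula for the projection and a uniform gap between the supports.

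Section III uses none of these ingredients. The supports enter only through the signs in (1). One exchange yields both the speed of $\bar u$ and its largest component at each object, and the constant $2m$ comes from counting components.

The estimates are not merely hidden, since the argument works where they are false. Suppose that (1) holds only on $U\setminus\{\bar e\}$. The proof is unchanged up to the time of arrival at $\bar e$. The trajectory cannot leave afterward, because $W$ decreases on every time interval spent in $U\setminus\{\bar e\}$. Now take one object with three labels, $\bar e=(1,0,0)$, and

$$\bar q(\bar p)=\big(W(\bar p),\,0,\,-1\big).$$

Condition (1) holds at every $\bar p\ne\bar e$, so every trajectory reaches $\bar e$ in finite time. Yet on the edge where the third weight vanishes,

$$\bar q(\bar e)\cdot(\bar e-\bar p)=0,\qquad \bar q(\bar p)\cdot(\bar e-\bar p)=\tfrac12\|\bar e-\bar p\|^2,$$

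and the bounds in steps 1) and 2) both fail.

The distance method retains one advantage: it applies to general convex sets, whereas the exchange uses the fact that $\mathbb{K}$ is a product of simplices.

## VI. Summary and Conclusions

Near a strictly consistent labeling, the maximizing property of the updating direction forces each correct label to gain weight at least as fast as its rivals. This observation proves the Hummel–Zucker theorem for all continuous supports. Inside the neighborhood, it bounds the arrival time by $2m$ times the weight on wrong labels. It also proves local convergence under the alternative normalizations and, for linear supports, identifies an explicit part of the region of attraction.

Like the original theorem, these results concern the continuous-time process. We make no claim about termination of the discrete algorithm, which also depends on the rule for choosing step sizes.

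## References

[1] J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra, "Efficient projections onto the $\ell_1$-ball for learning in high dimensions," in *Proc. 25th Int. Conf. Machine Learning*, 2008.

[2] D. Friedman, "Evolutionary games in economics," *Econometrica*, vol. 59, pp. 637–666, 1991.

[3] R. A. Hummel and S. W. Zucker, "On the foundations of relaxation labeling processes," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-5, pp. 267–287, 1983.

[4] R. Lahkar and W. H. Sandholm, "The projection dynamic and the geometry of population games," *Games Econ. Behav.*, vol. 64, pp. 565–590, 2008.

[5] P. Mertikopoulos and W. H. Sandholm, "Learning in games via reinforcement and regularization," *Math. Oper. Res.*, vol. 41, pp. 1297–1324, 2016.

[6] ——, "Riemannian game dynamics," *J. Econ. Theory*, vol. 177, pp. 315–364, 2018.

[7] D. A. Miller and S. W. Zucker, "Copositive-plus Lemke algorithm solves polymatrix games," *Oper. Res. Lett.*, vol. 10, pp. 285–290, 1991.

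[8] J. L. Mohammed, R. A. Hummel, and S. W. Zucker, "A gradient projection algorithm for relaxation methods," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-5, pp. 330–332, 1983.

[9] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Boston, MA: Kluwer, 1996.

[10] M. Pelillo, "The dynamics of nonlinear relaxation labeling processes," *J. Math. Imaging Vision*, vol. 7, pp. 309–323, 1997.

[11] W. H. Sandholm, "Local stability of strict equilibria under evolutionary game dynamics," *J. Dynamics and Games*, vol. 1, pp. 485–495, 2014.

[12] A. Zern, A. Zeilmann, and C. Schnörr, "Assignment flows for data labeling on graphs: Convergence and stability," *Information Geometry*, vol. 5, pp. 355–404, 2022.

[13] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: Stationary points, convergence, and sample complexity," arXiv:2106.00198, 2021.
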